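\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Ass}[Th]{Assumption}
\theoremstyle{remark}
\newtheorem{Rem}[Th]{Remark}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\e{{\varepsilon}}
\def\opt{{\mathrm{opt}}}
\def\ce{c_{\mathrm{epr}}}
\def\ct{c_{\mathrm{ept}}}
\def\wh{\widehat}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A short proof of asymptotic optimality\\ in budget-limited distribution learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multifidelity methods study the output of an expensive model with the help of cheaper surrogates. The AETC-d algorithm of Xu and Narayan estimates the whole distribution of this output under a budget. Their main theorem says that, almost surely as the budget grows, the algorithm selects the optimal set of surrogates and explores at the optimal rate. We give a short proof. Its statistical part needs only the strong law of large numbers and dominated convergence, and its algorithmic part inspects a single iteration of the loop. Finite third moments replace the original tail, boundedness and smoothness hypotheses. The theorem also needs a nondegeneracy condition, which the original proof uses but which can fail for discrete noise. We give a counterexample and prove the theorem under a condition that is necessary and sufficient. The same tools yield the accompanying error bound and $1$-Wasserstein consistency result.
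\end{abstract}

\section{Introduction}

When each run of a simulation is expensive, the distribution of its output $Y$ is hard to learn by direct sampling. Multifidelity methods spend part of the budget on cheaper models that carry information about $Y$ \cite{PWG}. If the models form a hierarchy, multilevel estimators of the cumulative distribution function (CDF) are available \cite{GNR}.

Xu and Narayan \cite{XN} treat models with no hierarchy and no known statistics. Their adaptive Explore-Then-Commit algorithm, AETC-d, learns from the data how long to sample all models jointly and which surrogates to use afterwards. Their main theorem \cite[Theorem 5.2]{XN} states that both decisions asymptotically agree with those of an oracle. It follows a theorem of the same kind for estimating means \cite{XKKN}, and analogues have since been proved for other estimators \cite{HKLNX,DGJNX}. Those results concern squared-error losses, and we know of no other proof for AETC-d.

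The proof in \cite{XN} has two parts. The first shows that plug-in estimates of the functional $J_1(F)=\int\sqrt{F(1-F)}$ are consistent. For the samples of $Y$, it combines the Dvoretzky--Kiefer--Wolfowitz inequality with a bound on sub-exponential maxima and a truncation. For the regression residuals, it refers to the perturbation estimates of a technical appendix. The second part follows the algorithm through its loop by induction, treating the two update rules separately.

\subsection{Contributions of this paper}

We simplify both parts.
\begin{itemize}
\item No rate of convergence is needed for $J_1$. A bound on third moments gives its integrand an integrable majorant, so dominated convergence handles samples and residuals together (Lemmas \ref{dct} and \ref{cons}).
\item No induction over the loop is needed. We place a barrier slightly above the oracle's exploration rate and look at the last iteration below it. That iteration selects the optimal model. It therefore cannot step over the barrier, so it is the final iteration (Theorem \ref{main}).
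\end{itemize}
These three short arguments are the entire proof of the main theorem. We also reprove the error bound \cite[Theorem 4.2]{XN} and the consistency result \cite[Corollary 5.5]{XN}. No result of \cite{XN} is used.

The original statement needs one correction. Its proof asserts that the estimated exploration constants $\wh k_1$ are almost surely positive. This is true if the regression noise has no atoms, but it does not follow from the assumptions of \cite{XN}, and without it the theorem can fail (Section \ref{example}). We prove the conclusion whenever this positivity holds. More generally, we prove it whenever the exploration rate diverges, which is a necessary condition. Every case in which the original statement is true is thus covered.

Several ingredients are classical. Trapping a stopping time along each sample path, using only a positive and consistent estimate, goes back to Chow and Robbins \cite{CR}; the barrier adapts their idea to a rule that also chooses among models. Lemma \ref{dct} is a standard uniform integrability argument, and general continuity results for functionals like $J_1$ can be found in \cite{WWW,Z}. Lemma \ref{bl} is a bound from \cite{BL} with one extra use of Jensen's inequality. Coupling each residual with the corresponding true error is due to Freedman \cite{F} and is also used in \cite{XN}.

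Section \ref{setup} fixes the setting and Section \ref{metrics} contains two elementary lemmas. Section \ref{estimator} describes the estimator and its error bound. Section \ref{algorithm} recalls the algorithm and proves the main theorem. Section \ref{example} gives the counterexample, and Section \ref{concl} concludes.

\section{Problem setup}\label{setup}

\subsection{Notation}
The real random variables $Y$ and $X_1,\dots,X_n$ are the high- and low-fidelity outputs, with sampling costs $c_0,c_1,\dots,c_n>0$. We take $Y$ to be nonconstant and write $F_W$ for the CDF of a random variable $W$. For $S\subseteq[n]=\{1,\dots,n\}$, put
\[
s=|S|,\qquad X_S=(1,(X_i)_{i\in S})^\top,\qquad \ct(S)=\sum_{i\in S}c_i,\qquad \ce=\sum_{i=0}^nc_i .
\]
The total budget is $B$. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

\subsection{Assumptions}

\begin{Ass}\label{A1}
For each $S\subseteq[n]$, $Y=X_S^\top\beta_S+\e_S$, where $\e_S$ is centered, has variance $\sigma_S^2$, and is independent of $X_S$.
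\end{Ass}

\begin{Ass}\label{A2}
$Y,X_1,\dots,X_n$ have finite third moments, and each $\Lambda_S=\E[X_SX_S^\top]$ is invertible.
\end{Ass}

Both follow from \cite[Assumptions 2.1--2.5]{XN}. There the surrogates are sub-exponential and the noise is bounded, so all moments are finite. The Lipschitz condition imposed there on the CDFs of the marginals is not needed here.

\subsection{Main results}
\begin{itemize}
\item Theorem \ref{main}, the main theorem, shows that the model and the exploration rate chosen by AETC-d are asymptotically optimal for a criterion $G_S$.
\item Corollary \ref{cor} shows that the output converges to $F_Y$ in the $1$-Wasserstein metric.
\item Theorem \ref{bound} shows that $G_S$ asymptotically bounds the mean error. It motivates the criterion and is not used in the other two proofs.
\end{itemize}

\section{Distribution metrics and two lemmas}\label{metrics}

\subsection{Continuity under weak convergence}
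The $1$-Wasserstein distance $W_1(F,H)$ between two CDFs is the least value of $\E|W-W'|$ over couplings with $W\sim F$ and $W'\sim H$. We use its usual integral form, together with the functional $J_1$ of \cite{BL}:
\[
W_1(F,H)=\int_\R|F(x)-H(x)|\,dx,\qquad J_1(F)=\int_\R\sqrt{F(x)(1-F(x))}\,dx .
\]

\begin{Lemma}\label{dct}
If $F_k\to F$ weakly and $K=\sup_k\int|x|^3dF_k<\infty$, then
\[
J_1(F_k)\to J_1(F)<\infty,\qquad \int x^2\,dF_k\to\int x^2\,dF,\qquad W_1(F_k,F)\to0 .
\]
\end{Lemma}

\begin{proof}
Markov's inequality gives $|F_k(x)-\mathbf 1_{x\ge0}|\le g(x):=\min\{1,K|x|^{-3}\}$. Since $F_k\to F$ almost everywhere, $F$ obeys the same bound almost everywhere. Write $\int x^2dF_k=\int2|x|\,|F_k(x)-\mathbf 1_{x\ge0}|\,dx$. The three integrands are then dominated by the integrable functions $\sqrt g$, $2|x|g$ and $2g$, respectively.
\end{proof}

\subsection{Empirical measures of a random distribution}
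The next lemma is needed only for Theorem \ref{bound}.

\begin{Lemma}\label{bl}
Let $H$ be a random CDF, and let $\wh H$ be the empirical CDF of $N$ variables that are i.i.d.\ with law $H$, given $H$. Then $\E\,W_1(\wh H,H)\le J_1(\E H)/\sqrt N$.
\end{Lemma}

\begin{proof}
At each point of $\R$, $N(\E|\wh H-H|)^2\le\E[H(1-H)]\le\E H\,(1-\E H)$. Take square roots and integrate.
\end{proof}

\section{The regression-based CDF estimator}\label{estimator}

\subsection{Exploration and exploitation}
Exploration reads from one i.i.d.\ sequence of joint samples of all the models, the same sequence for every budget. Its $\ell$-th term gives $Y_\ell$, $X_{S,\ell}$ and the unobserved error $\e_{S,\ell}$. After $t\ge n+2$ samples, let $Z_S$ be the matrix with rows $X_{S,\ell}^\top$, $\ell\in[t]$, and let $\wh\beta_S(t)=Z_S^\dagger(Y_1,\dots,Y_t)^\top$ be the least-squares coefficient. Denote by $\wh F_{\e_S,t}$ the empirical CDF of the residuals $Y_\ell-X_{S,\ell}^\top\wh\beta_S(t)$, and by $F_{Y,t}$ that of $Y_1,\dots,Y_t$. The \emph{emulator} $H_{S,t}$ is the CDF, given the exploration data, of
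\[
X_S^\top\wh\beta_S(t)+\wh\e_S,
\]
where $X_S$ is a fresh sample and $\wh\e_S\sim\wh F_{\e_S,t}$ is independent of it.

To exploit $S\ne\emptyset$ after $m$ exploration samples, one draws $N_S=\lfloor(B-\ce m)/\ct(S)\rfloor$ independent samples from $H_{S,m}$ and returns their empirical CDF $\wh F_{Y,S}$. The loss is $L_S(m)=\E[W_1(\wh F_{Y,S},F_Y)\mid Z_S]$.

\subsection{Upper bounds}
Fix constants $a_S>0$ and, for $0\le m\le B/\ce$, define
\begin{gather*}
G_S(m)=\sqrt{\frac{k_1(S)}m}+\sqrt{\frac{k_2(S)}{B-\ce m}},\\
k_1(S)=\big(a_S\sigma_S+J_1(F_{\e_S})\big)^2,\qquad k_2(S)=\ct(S)J_1^2(F_Y).
\end{gather*}
In \cite{XN}, $a_S$ is $2\sqrt{s+1}$ in the error bound, and $2\sqrt{s+2}$ in the algorithm and in the proof of its optimality. Our results cover either value, provided that the criterion and the algorithm use the same one.

\begin{Th}\label{bound}
Let Assumptions \ref{A1}--\ref{A2} hold and let $S\neq\emptyset$. Almost surely, as $m\to\infty$ and uniformly over budgets with $N_S\ge1$,
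\[
L_S(m)\le(1+o(1))\left(\frac{\sqrt{2s}\,\sigma_S+J_1(F_{\e_S})}{\sqrt m}+\frac{J_1(F_Y)}{\sqrt{N_S}}\right).
\]
\end{Th}

Up to the rounding in $N_S$, this gives $\limsup L_S(m)/G_S(m)\le1$ whenever $a_S\ge\sqrt{2s}$, and so contains \cite[Theorem 4.2]{XN}. The proof is in Appendix \ref{app}.

\section{Algorithm}\label{algorithm}

\subsection{Optimal exploration for the criterion $G_S$}
Set
\begin{equation}\label{tg}
\gamma(S)=\Big[(\ce k_1(S))^{1/3}+k_2(S)^{1/3}\Big]^{3/2},\qquad
\theta(S)=\frac{(\ce k_1(S))^{1/3}}{\ce\,\gamma(S)^{2/3}}\le\frac1{\ce}.
\end{equation}
Neither depends on $B$. H\"older's inequality gives $\gamma(S)^{2/3}\le G_S(m)^{2/3}\big(\ce m+(B-\ce m)\big)^{1/3}$, that is,
\begin{equation}\label{min}
\sqrt B\,G_S(m)\ge\gamma(S),\qquad\text{with equality at } m^*(S):=\theta(S)B .
\end{equation}
As in \cite{XN}, we assume that $\gamma$ has a unique minimizer $S_\opt$. Since the main theorem divides by $m^*(S_\opt)$, it also presupposes $\theta(S_\opt)>0$. Both conditions are in force throughout this section.

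\subsection{The adaptive algorithm}
After $t$ exploration samples, the constants are estimated by
\begin{gather*}
\wh k_1(S;t)=\big(a_S\wh\sigma_S(t)+J_1(\wh F_{\e_S,t})\big)^2,\qquad \wh k_2(S;t)=\ct(S)J_1^2(F_{Y,t}),\\
\text{where}\quad\wh\sigma_S^2(t)=\frac t{t-s-1}\int x^2\,d\wh F_{\e_S,t}.
\end{gather*}

\begin{Lemma}\label{cons}
Let Assumptions \ref{A1}--\ref{A2} hold. Almost surely, for every $S$ and as $t\to\infty$,
\[
\wh\beta_S(t)\to\beta_S,\qquad \wh F_{\e_S,t}\to F_{\e_S}\ \text{weakly},\qquad \wh k_i(S;t)\to k_i(S)\quad(i=1,2).
\]
If the outputs have finite moments of order $p\ge3$, then also $\sup_t\int|x|^p\,d\wh F_{\e_S,t}<\infty$ almost surely.
\end{Lemma}

\begin{proof}
By the strong law, $Z_S^\top Z_S/t\to\Lambda_S$ and $t^{-1}\sum_{\ell\le t}X_{S,\ell}\e_{S,\ell}\to0$, so $\Delta:=\wh\beta_S(t)-\beta_S\to0$. Freeze the data and let $I$ be uniform on $[t]$. Then $\wh F_{\e_S,t}$ is the law of $\e_{S,I}-X_{S,I}^\top\Delta$. For almost all data, again by the strong law, $\e_{S,I}$ converges in law to $\e_S$, and both $\e_{S,I}$ and $X_{S,I}$ are bounded in $L^p$. Thus $X_{S,I}^\top\Delta\to0$ in $L^p$, and $\wh F_{\e_S,t}\to F_{\e_S}$ weakly with bounded $p$-th moments. The strong law also gives $F_{Y,t}\to F_Y$ weakly with bounded third moments. Take $p=3$ and apply Lemma \ref{dct} to both sequences.
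\end{proof}

Substituting $\wh k_i(S;t)$ for $k_i(S)$ defines $\wh G_S(m;t)$, $\wh\gamma(S;t)$, $\wh\theta(S;t)$ and $\wh m^*(S;t)=\wh\theta(S;t)B$.

\medskip
\noindent\textbf{Algorithm} (AETC-d \cite{XN}). Start with $t=n+2$. While $t\le B/\ce$:
\begin{enumerate}
\item Select a set $S_t\subseteq[n]$ minimizing $\rho_S(t)=\wh G_S(\wh m^*(S;t)\vee t;t)$, and put $r_t=\wh m^*(S_t;t)$.
\item If $r_t\le t$, exploit $S_t$ and stop.
\item Otherwise replace $t$ by $t^+$, where $t^+=2t$ if $r_t>2t$, and $t^+=\lceil(t+r_t)/2\rceil$ if $t<r_t\le2t$.
\end{enumerate}

Call $t$ a \emph{checkpoint} if step 1 is executed at $t$. The exploration rate $m(B)$ is the last checkpoint, and the selected model is $S(B)=S_{m(B)}$. We need only two properties of the update:
\begin{align}
t<t^+&\le\min\{2t,\ r_t+1\}&&\text{whenever step 3 is executed},\label{step}\\
r_t&\le t+2&&\text{at } t=m(B).\label{stop}
\end{align}
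The first is immediate. For the second, $r_t>t+2$ would give $t^+\le r_t\le B/\ce$, and hence a further checkpoint.

\subsection{Asymptotic performance: optimality and consistency}

\begin{Th}\label{main}
Let Assumptions \ref{A1}--\ref{A2} hold, and consider the statements
\begin{enumerate}
\item[(a)] $\wh k_1(S;t)>0$ for all $S\subseteq[n]$ and $t\ge n+2$;
\item[(b)] $m(B)\to\infty$ as $B\to\infty$;
\item[(c)] $m(B)/m^*(S_\opt)\to1$ as $B\to\infty$, and $S(B)=S_\opt$ for all large $B$.
\end{enumerate}
Almost surely, $(a)\Rightarrow(b)\Leftrightarrow(c)$. If $\e_{[n]}$ has no atoms, all three hold with probability $1$.
\end{Th}

\begin{proof}
Fix an exploration sequence for which $\wh k_i(S;t)\to k_i(S)$ for all $i$ and $S$ (Lemma \ref{cons}). Write $m^*=m^*(S_\opt)$. Since $m^*\to\infty$, (c) implies (b).

\smallskip
$(a)\Rightarrow(b)$. Fix $T$. By \eqref{stop}, $m(B)\le T$ forces $B\min_{S,\,t\le T}\wh\theta(S;t)\le T+2$. The minimum is positive by (a) and does not depend on $B$, so this fails for all large $B$.

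\smallskip
$(b)\Rightarrow(c)$. Define
\[
\tau=\min\{m(B),\,m^*/2\},\qquad U=1+\sup_{t\ge\tau}\wh m^*(S_\opt;t).
\]
Since $\tau\to\infty$ and $\wh\theta(S_\opt;t)\to\theta(S_\opt)$, the barrier $U$ satisfies $U\ge m^*$ and $U/m^*\to1$. For large $B$, let $u$ be the last checkpoint with $u\le U$. Either $u=m(B)$, or $2u\ge u^+>U\ge m^*$ by \eqref{step}. In both cases $u\ge\tau$, so $\wh k_i(S;u)\to k_i(S)$ as $B\to\infty$.

The number $\wh m^*(S_\opt;u)\vee u$ lies between $\wh m^*(S_\opt;u)$ and $U$, so its ratio to $B$ tends to $\theta(S_\opt)$. Using \eqref{min} for $G_{S_\opt}$ and for $\wh G_S$, we get
\[
\sqrt B\,\rho_{S_\opt}(u)\to\gamma(S_\opt),\qquad
\sqrt B\,\rho_S(u)\ge\wh\gamma(S;u)\to\gamma(S)>\gamma(S_\opt)\quad(S\ne S_\opt).
\]
(In the first limit, either $\ce\theta(S_\opt)<1$, or $S_\opt=\emptyset$ and the second term of $\wh G_{S_\opt}$ vanishes identically.) Hence $S_u=S_\opt$ for large $B$. By \eqref{step}, a next checkpoint would be at most $\wh m^*(S_\opt;u)+1\le U$, contrary to the choice of $u$. Therefore $m(B)=u$ and $S(B)=S_\opt$. Finally, \eqref{stop} gives
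\[
\wh m^*(S_\opt;u)-2\le m(B)\le U,
\]
and both bounds are $(1+o(1))m^*$. This proves (c).

\smallskip
Now suppose that $\e_{[n]}$ has no atoms, and fix $t\ge n+2$. The matrix $Z_{[n]}$ has more rows than columns, so $v^\top Z_{[n]}=0$ for some $v\ne0$ depending only on $Z_{[n]}$. If $\wh k_1(S;t)=0$, then $(Y_\ell)_{\ell\le t}$ lies in the column space of $Z_S$, and hence of $Z_{[n]}$. This forces $\sum_\ell v_\ell\,\e_{[n],\ell}=0$, which has probability zero given $Z_{[n]}$. So (a) holds almost surely.
\end{proof}

\begin{Rem}\label{fix}
The proof of $(b)\Rightarrow(c)$ uses the starting value $n+2$ only to know that the first checkpoint lies below $U$. If the algorithm starts instead at $t_0(B)$, where $t_0(B)\to\infty$ and $t_0(B)=o(B)$, then (b) is automatic. With this change, (c) holds with probability $1$ even if the noise has atoms.
\end{Rem}

An almost sure statement about the output requires the exploitation samples for all budgets to be defined on one probability space. We require only that they depend on $B$ through the triple $(S,m,N_S)$, as happens when all budgets share one stream of random draws. Samples for different triples may be arbitrarily dependent. We also take $S_\opt\ne\emptyset$, since otherwise $N_{S_\opt}$ is undefined.

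\begin{Cor}\label{cor}
Let Assumptions \ref{A1}--\ref{A2} hold, and suppose that the outputs have finite moments of all orders. Almost surely on the event (b), the algorithm returns a CDF $\wh F_B$ for all large $B$, and $W_1(\wh F_B,F_Y)\to0$ as $B\to\infty$.
\end{Cor}

\begin{proof}
Condition on an exploration sequence satisfying (c) and the conclusions of Lemma \ref{cons}. Then $H_m:=H_{S_\opt,m}\to F_Y$ weakly, and its moments of each order are bounded in $m$. Since $\ce\theta(S_\opt)<1$, we have $U<B/\ce$ for large $B$, so the loop ends in step 2. By (c), the exploitation size $N(B)$ grows linearly in $B$, so $m(B)\le KN(B)$ for some constant $K$ and all large $B$.

Let $\wh H_{m,N}$ be the empirical CDF of the $N$ samples from $H_m$. Let $f(x)$ be $|x|^3$ or $\mathbf 1_{x\le y}$, where $y$ ranges over a countable dense set of continuity points of $F_Y$. In the sixth power of a sum of $N$ centered i.i.d.\ variables, only $O(N^3)$ terms have nonzero mean. Hence
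\[
\E\sum_N\sum_{m\le KN}\Big(\int f\,d\wh H_{m,N}-\int f\,dH_m\Big)^6\le\sum_NKN\cdot C_fN^{-3}<\infty .
\]
Almost surely, the double series converges for all these $f$, and so $\int f\,d\wh F_B-\int f\,dH_{m(B)}\to0$. Thus $\wh F_B\to F_Y$ weakly, with third moments bounded for large $B$, and Lemma \ref{dct} applies.
\end{proof}

\section{An example with discrete noise}\label{example}

We show that (b) cannot be deduced from the assumptions of \cite{XN}. Let $n=1$ and $Y=X_1+\eta\xi$, where $X_1$ is uniform on $[0,1]$, $\xi$ is an independent symmetric sign, and $\eta>0$. All variables are bounded and $X_1$ has a bounded density, so \cite[Assumptions 2.1--2.5]{XN} hold. As $\eta\to0$, Lemma \ref{dct} gives
\[
\gamma(\{1\})\to\sqrt{c_1}\,J_1(F_{X_1}),\qquad \gamma(\emptyset)\ge\sqrt{\ce}\,J_1(F_Y)\to\sqrt{\ce}\,J_1(F_{X_1}).
\]
Since $c_1<\ce$, we can fix $\eta>0$ so that $S_\opt=\{1\}$ is the unique minimizer. Also $\theta(S_\opt)>0$.

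With probability $1/4$, the first three signs agree. The first three data points are then collinear, so $\wh k_1(\{1\};3)=0$ and $\wh m^*(\{1\};3)=0$. Put $J=J_1(F_{Y,3})$, which is almost surely positive. For all large $B$,
\[
\rho_{\{1\}}(3)=J\sqrt{\frac{c_1}{B-3\ce}}<J\sqrt{\frac{\ce}B}\le\rho_\emptyset(3).
\]
The algorithm therefore stops at $m(B)=3$, and $m(B)/m^*(S_\opt)\to0$. The mean of its emulator differs from $\E Y$ by $\eta$, so consistency fails as well.

\section{Conclusions}\label{concl}

The optimality of AETC-d rests on two facts. The estimated constants converge, by dominated convergence, and the last checkpoint below a suitable barrier is the final one. The second fact uses only \eqref{step} and \eqref{stop}, so it holds for any update rule with those properties. The sole obstruction is an early stop caused by an accidental exact fit. This has probability zero for noise without atoms, and Remark \ref{fix} removes it in general.

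\appendix
\section{Proof of Theorem \ref{bound}}\label{app}

Fix a design sequence along which $\Lambda_m:=Z_S^\top Z_S/m\to\Lambda_S$ and $m^{-1}\sum_{\ell\le m}\|X_{S,\ell}\|_2^3$ is bounded. Almost every sequence has these properties. All expectations below are conditional on it, so $e=(\e_{S,\ell})_{\ell\le m}$ still has i.i.d.\ entries with law $F_{\e_S}$. For large $m$, the eigenvalues of $\Lambda_m$ exceed a fixed $\lambda>0$, and $\Delta=\wh\beta_S(m)-\beta_S=Z_S^\dagger e$ satisfies
\begin{equation}\label{ls}
\E[\Delta\Delta^\top]=\frac{\sigma_S^2}m\Lambda_m^{-1},\qquad \|\Delta\|_2^2\le\frac{\|Z_S\Delta\|_2^2}{\lambda m}\le\frac{\|e\|_2^2}{\lambda m}.
\end{equation}

Take a fresh sample $X_S$ and an independent index $I$, uniform on $[m]$. Put
\[
W=X_S^\top\beta_S+\e_{S,I},\qquad V=X_S-X_{S,I},\qquad D=V^\top\Delta .
\]
Then $W\sim F_Y$, the vector $V$ is independent of $\Delta$, and the emulator $H=H_{S,m}$ is the law of $W+D$ given $e$. Let $\mu=\E X_S$. It is the first column of $\Lambda_S$, so $\mu^\top\Lambda_S^{-1}\mu=1$. Since $\E[VV^\top]\to2(\Lambda_S-\mu\mu^\top)$, \eqref{ls} and Jensen's inequality give
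\begin{equation}\label{D}
\begin{aligned}
\E D^2&=\frac{\sigma_S^2}m\tr\big(\Lambda_m^{-1}\E[VV^\top]\big)=(2s+o(1))\frac{\sigma_S^2}m,\\
\E|D|^3&\le\lambda^{-3/2}\,\E\|V\|_2^3\;\E|\e_S|^3=O(1).
\end{aligned}
\end{equation}

Let $H_0$ be the law of $W$ given $e$. Adding the independent variable $X_S^\top\beta_S$ to both sides of a coupling shows that $W_1(F_Y,H_0)$ is at most the distance from $F_{\e_S}$ to the empirical CDF of $e$. Also, $\E\,W_1(H_0,H)\le\E|D|$. Two applications of Lemma \ref{bl} now give
\begin{align*}
L_S(m)&\le\E\,W_1(F_Y,H_0)+\E\,W_1(H_0,H)+\E\,W_1(H,\wh F_{Y,S})\\
&\le\frac{J_1(F_{\e_S})}{\sqrt m}+\sqrt{\E D^2}+\frac{J_1(\E H)}{\sqrt{N_S}}.
\end{align*}
Here $\E H$ is the law of $W+D$, which does not depend on $B$. By \eqref{D}, it converges weakly to $F_Y$ with bounded third moments. Lemma \ref{dct} gives $J_1(\E H)\to J_1(F_Y)>0$, and the theorem follows. \qed

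\noindent\emph{Correction to reference \cite{CR}: the year of publication is 1965.}

\end{document}
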